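# BAYES-OPTIMAL REDUCED-RANK REGRESSION AT PROPORTIONAL RANK, AND THE DEPTH AT WHICH ATTENTION ATTAINS IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many demonstrations is a low-rank fine-tuning example worth to the best in-context learner? We answer this for a random rank-$r$ linear map in dimension $d$, with rank and sample size proportional to $d$. The main result is the Bayes-optimal estimator and its exact asymptotic risk, for any design of bounded spectrum. The estimator is ridge regression followed by a spectral filter, and the filter is the inverse of one explicit scalar function. We then determine the optimal risk of linear transformers at every depth, over all weights, widths, heads and registers. It decreases to the Bayes risk, and registers do not change it. The optimal exchange rate against converged low-rank fine-tuning is strictly below one. Finally, as $r/d\to0$ the optimal risk jumps from chance to the Bayes value at depth $\log_3(1+2\log(d/r)/\log\lambda)$, where $\lambda$ is explicit. The width of this transition tends to zero.

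## 1 INTRODUCTION

Comparing in-context learning (ICL) with fine-tuning requires knowing how much a prompt reveals about the task, and how much of that a network of given depth can extract. Anonymous (2026), called the source paper below, makes the comparison in reduced-rank regression. It constructs a linear transformer whose register tokens run factored gradient descent. That construction matches low-rank (LoRA) fine-tuning one example for one, once its depth exceeds a threshold logarithmic in the initialization scale.

The source paper's experiments show that this is not the limit. Its trained transformers match the fine-tune at four layers, beat it at six, and need no registers. The paper observes that the fine-tune is not the Bayes estimator, and leaves open what depth an arbitrary model needs. The best learner, its risk and its required depth are therefore all undetermined.

**Why the best learner is hard to find.** At proportional rank, the task subspace has order $d^2$ degrees of freedom, so fixed-rank theory does not apply. Rotationally invariant denoising handles such ranks when the noise is isotropic. A regression design, however, measures each input direction with a different precision. We show that for the source paper's prior the problem is nevertheless exactly solvable.

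**Contributions.**

- **The Bayes rule and the Bayes risk.** Both are given by the roots of one scalar equation $\Psi(u)=x$. Its root in $(0,1)$ is the optimal filter, and its complex root gives the spectral density (Theorem 1).
- **The optimum at every depth.** The best depth-$L$ linear transformer solves a least-squares problem whose size does not depend on $d$. Its risk tends to the Bayes risk as $L$ grows (Theorem 2).
- **A critical depth for all weights.** We locate the jump from chance to Bayes-optimality, with its exact constant (Theorem 3).
- **The optimal exchange rate.** With the exact risk of the fine-tune (Proposition 1), these results determine the rate at every depth (Corollary 1).

## 2 Related Work

**ICL with linear attention.** Linear attention can implement gradient descent (Von Oswald et al., 2023). Bordelon et al. (2025) analyze depth in a solvable regression model, and Barnfield et al. (2026) prove optimality of deep cross-attention in a multi-modal model. Polynomial degree is a known obstruction to shallow networks (Gatmiry et al., 2024). The bound $3^L$, with matching constructions, appears in arXiv:2612.06913. We use this principle and do not claim it.

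**Low-rank estimation.** Bayes risks are well understood at fixed rank (Lelarge & Miolane, 2019). The matrix we filter appears in reduced-rank ridge regression (Mukherjee & Zhu, 2011), which keeps its top eigenvectors. Its weights are those of optimal fixed-rank heteroscedastic PCA (Hong et al., 2023). The subspace posterior is a matrix Bingham law (see Hoff, 2009).

**Proportional rank.** The closest work concerns rotationally invariant estimators (Ledoit & Péché, 2011; Bun et al., 2016; Maillard et al., 2022; Troiani et al., 2022). For an orthogonal design, our filter reduces to Ledoit–Péché shrinkage of a two-level covariance. Those results do not cover the anisotropic noise produced by a general design, including a Gaussian one. Xu et al. (2025) treat matrix sensing, where each scalar label has its own independent sensing matrix.

**Low-degree estimation.** We borrow optimization over equivariant polynomials from Semerjian (2024), and self-avoiding paths from Massoulié (2014) and Hopkins & Steurer (2017). For spiked Wigner matrices, Sohn & Wein (2025) find the sharp signal threshold, and Fu et al. (2026) reach the message-passing error with logarithmic degree. Theorem 3 locates the required degree in regression to within an additive constant.

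## 3 Problem Setup

**Data-generating process.** We use the source paper's model with unit noise. The task is $W=UA$, where $U\in\mathbb R^{d\times r}$ is Haar orthonormal and $A$ has i.i.d. $\mathcal N(0,s/d)$ entries. In its notation, $s=\tau^2d/\sigma^2$. There are $K$ demonstrations $y_t=Wx_t+\varepsilon_t$, with $x_t,\varepsilon_t$ independent standard Gaussians. We fix $s>0$ and take
$$d\to\infty,\qquad r/d\to\rho\in(0,1),\qquad K/d\to\alpha\in(0,\infty).$$
Risk means $\mathbb E\|\hat W-W\|_F^2/(rs)$, so chance is $1$.

Put $v_t=(y_t,x_t)$ and $G=d^{-1}\sum_t v_tv_t^\top$. Its blocks are $G_{ij}$, where index 1 refers to $y$ and index 2 to $x$. Define
$$W_{\rm ridge}=G_{12}(G_{22}+s^{-1}I)^{-1},\qquad M=W_{\rm ridge}G_{21}.$$
Let $a_1,\dots,a_d$ be the eigenvalues of $sG_{22}$, with limiting law $\nu$, and set
$$h(u)=\int\frac{\nu(da)}{1+au}.$$
For the Gaussian design, $h$ is the positive solution of $1/h=1+\alpha su/(1+suh)$.

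**Linear transformers.** The keys are linear embeddings of the $v_t$, together with any number of fixed register tokens. The query is a linear embedding of $x_q$ and is not a key. A layer maps each token by $e\leftarrow e+\sum_j V_j\hat GQ_je$, where $\hat G$ is the current Gram matrix of the keys. A linear readout of the query gives $\hat Wx_q$. Width, number of heads and weights are unrestricted and may depend on $d$.

**Fine-tuning.** Following the source paper, converged LoRA is rank-$r$ constrained least squares on $m$ examples. We take $m/d\to\beta>1$.

## 4 The infinite-depth endpoint

Define
$$\boxed{\ \Psi(u)=\int\frac{a}{1+au}\,\nu(da)-\frac{\rho}{u}+\frac{1-\rho}{1-u}\ }\tag{1}$$
For real $x$, let $f(x)$ be the smallest root of $\Psi(u)=x$ in $(0,1)$. The equation has at most one root $\gamma(x)$ in the open upper half-plane $\mathbb C^+$ (Lemma 2). Put $\gamma(x)=0$ if there is none.

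**Theorem 1 (Bayes rule and Bayes risk).** *The spectral distribution of $M$ converges to the probability measure $\mu$ with density $\operatorname{Im}\gamma(x)/\pi$ on $(0,\infty)$ and its remaining mass at $0$. The posterior mean satisfies*
$$\mathbb E\big\|\,\mathbb E[W\mid\text{data}]-f(M)W_{\rm ridge}\big\|_F^2=o(d),$$
*and the smallest risk of any estimator converges to*
$$\boxed{\ R_\infty(\alpha)=\frac1\rho\int f(x)\,h(f(x))\,\mu(dx).\ }\tag{2}$$
*The same holds for any deterministic designs such that $\|G_{22}\|_{\rm op}$ is bounded and the law of the $a_i$ converges to $\nu$.*

**Proof idea.** The posterior mean equals $\mathbb E[UU^\top\mid M]\,W_{\rm ridge}$ exactly. A rotation identity shows that the first factor cannot vary rapidly between nearby eigenvalues of $M$, so global resolvent limits determine it. Those limits solve two coupled equations. After a quadratic change of variables, both new unknowns solve $\Psi(u)=z$. On the spectrum one of them becomes real, and it is the filter. Appendix A gives the proof.

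**Consequences.** The best label-linear estimator has risk $h(\rho)$, and an oracle that knows $U$ has risk $h(1)$. Formula (2) averages the same function over the overlaps $f(x)$ between the eigenvectors of $M$ and the task subspace. Since $f\ge f(0)>0$, the optimal estimator shrinks output directions without discarding any. Imposing the true rank therefore has a cost.

**Proposition 1 (Risk of the fine-tune).** *The risk of converged LoRA tends to the limit $R_{\rm ft}(\beta)$ given in (9), and $R_{\rm ft}(\beta)>R_\infty(\beta)$.*

## 5 Critical depth over all weights

A word of length $k$ is a sequence $w=(i_0,\dots,i_k)\in\{1,2\}^{k+1}$. Write $G_w=G_{i_0i_1}\cdots G_{i_{k-1}i_k}$. Let $\mathcal W_D$ be the set of words from 1 to 2 of length at most $D$, and put $D_L=(3^L-1)/2$. By Wick's formula, the quantities
$$d^{-1}\langle G_w,G_{w'}\rangle\to\mathsf S_{ww'},\qquad d^{-1}\langle G_w,W\rangle\to\mathsf b_w$$
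converge in $L^2$ to polynomials in $(\alpha,\rho,s)$.

**Theorem 2 (The optimum at every depth).** *With indices in $\mathcal W_{D_L}$, the matrix $\mathsf S$ is positive definite. The infimum of the risk over all depth-$L$ linear transformers converges to*
$$R_L(\alpha)=1-\frac{\mathsf b^\top\mathsf S^{-1}\mathsf b}{\rho s}.$$
*This limit is attained with no registers, $O_L(1)$ heads and width $O_L(d)$. Moreover $R_L\downarrow R_\infty$ as $L\to\infty$.*

For example, $R_1=(1+\rho s)/(1+\rho s+\alpha\rho s)$. To describe the transition at small rank, put
$$\lambda=\frac{\alpha s}{2}\big(s+\sqrt{s^2+4}\big).$$
We have $\lambda>1$ exactly when $\int a^2d\nu=s^2\alpha(1+\alpha)>1$. In that case let $q\in(0,1)$ be the solution of $(1-q)\int a^2(1+aq)^{-1}d\nu=1$.

**Theorem 3 (Two-sided critical depth).** *Fix $\alpha,s$ with $\lambda>1$. Let $\rho\to0$, and let $L$ depend on $\rho$. Then $R_\infty\to1-q+qh(q)<1$, and*
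$$R_L\to1\ \text{ if }\rho\lambda^{D_L}\to0,\qquad R_L-R_\infty\to0\ \text{ if }\rho\lambda^{D_L}\to\infty.$$
*In particular, set*
$$\boxed{\ L^*=\log_3\Big(1+\frac{2\log(1/\rho)}{\log\lambda}\Big).\ }$$
*For every fixed $\epsilon>0$, all linear transformers are asymptotically no better than chance when $L\le L^*-\epsilon$. A register-free one is asymptotically Bayes-optimal when $L\ge L^*+\epsilon$.*

**Proof idea.** Replace words by sums over paths that never reuse a demonstration. Their pure-noise parts are orthogonal, and the total squared signal-to-noise ratio at length $k$ has order $\rho\lambda^k$. This gives the lower bound. Once $\rho\lambda^k$ is large, a single path sum removes the bulk of the noise. A bounded number of further multiplications turns it into the filter of Theorem 1. The proofs are in Appendices C and D.

## 6 What depth and registers can and cannot buy

For $L\le\infty$, define the asymptotic exchange rate
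$$e_L(\beta)=\beta^{-1}\inf\{\alpha>0:R_L(\alpha)<R_{\rm ft}(\beta)\}.$$

**Corollary 1.** *For all $\rho\in(0,1)$, $s>0$ and $\beta>1$, we have $e_L\downarrow e_\infty<1$. Registers change none of these rates, and no learner has a rate below $e_\infty$.*

*Proof.* By Theorem 2, the sets defining $e_L$ increase to the set defining $e_\infty$ and do not depend on registers. By Proposition 1, $R_L(\beta)<R_{\rm ft}(\beta)$ for some finite $L$. Since $R_L$ is continuous in $\alpha$, this gives $e_L<1$. The last claim is Bayes-optimality. ∎

Thus a depth independent of $d$ suffices to beat the one-to-one rate. The source paper's logarithmic escape time is a feature of factored descent. The depth that every linear transformer needs is doubly logarithmic in $d/r$ and involves no initialization scale.

## 7 Discussion and Limitations

**What is established and what is not.** The results are asymptotic at fixed $s$, and Theorem 3 takes $d\to\infty$ before $\rho\to0$. They concern optimal weights. They agree qualitatively with the source paper's trained models, but we do not prove that training finds the optimum, and we report no experiments. Theorem 1 bounds every architecture, whereas the depth results concern linear attention only. A rate below one is relative to unregularized rank-constrained least squares.

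**The role of the prior.** Conditional on $U$, the columns of $W$ are Gaussian with covariance proportional to a projection. This is why one matrix $M$ is sufficient for the subspace. If both factors of $W$ are Gaussian, that reduction fails, and we do not know the Bayes risk.

## 8 Conclusion

In this model the best in-context learner is ridge regression filtered by the inverse of $\Psi$. Linear attention approaches it without registers and then needs fewer examples than converged low-rank fine-tuning. At small rank, it does so abruptly at depth $L^*$.

## A Proof of Theorem 1

We condition on the design. Gaussian designs satisfy the hypotheses almost surely, and the conditional risks below are uniformly bounded, so dominated convergence removes the conditioning.

### A.1 The posterior

Let $P=UU^\top$. Rotate the inputs and demonstrations by a singular value decomposition of the design. The informative observations become $\tilde y_i=\sqrt{a_id/s}\,We_i+\tilde\varepsilon_i$, for $i\le d$. When $a_i=0$, take $\tilde y_i$ to be independent noise.

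Given $P$, the columns of $W$ are independent $\mathcal N(0,sP/d)$, and the $\tilde y_i$ are independent $\mathcal N(0,I+a_iP)$. Also
$$W_{\rm ridge}e_i=\frac{\sqrt{sa_i/d}}{1+a_i}\,\tilde y_i,\qquad M=\frac1d\sum_i\frac{a_i}{1+a_i}\tilde y_i\tilde y_i^\top .$$
Gaussian conditioning gives $\mathbb E[W\mid P,\text{data}]=PW_{\rm ridge}$. Since $(I+aP)^{-1}=I-\frac a{1+a}P$, the posterior density of $P$ is proportional to $\exp(\frac d2\operatorname{tr}PM)$. Therefore
$$\mathbb E[W\mid\text{data}]=FW_{\rm ridge},\qquad F:=\mathbb E[P\mid\text{data}].$$

### A.2 Random-matrix input

For a bounded continuous weight $\omega\ge0$, let $M_\omega=d^{-1}\sum_i\omega(a_i)\tilde y_i\tilde y_i^\top$ and $Z=(M_\omega-z)^{-1}$, with $z\in\mathbb C^+$. We use the standard limit for Gram matrices with a bounded variance profile (Hachem et al., 2007; Wagner et al., 2012, Theorem 1).

**Lemma 1 (known).** *In probability, $r^{-1}\operatorname{tr}PZ\to g_1$ and $(d-r)^{-1}\operatorname{tr}(I-P)Z\to g_0$. The limits are Stieltjes transforms of probability measures $\mu_1,\mu_0$ on $[0,\infty)$. With $g=\rho g_1+(1-\rho)g_0$ and $\delta=\omega(a)(g+a\rho g_1)$, they satisfy*
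$$z=\int\frac{\omega}{1+\delta}\,d\nu-\frac1{g_0},\qquad z=\int\frac{(1+a)\omega}{1+\delta}\,d\nu-\frac1{g_1}.\tag{3}$$

The spectral limit is $\mu=\rho\mu_1+(1-\rho)\mu_0$. We record three consequences.

First, removing $\tilde y=\tilde y_i$ by the Sherman–Morrison formula and using concentration of Gaussian quadratic forms gives, up to $o(1)$ in $L^2$ uniformly in $i$,
$$\frac{\tilde y^\top Z\tilde y}d=\frac{g+a\rho g_1}{1+\delta},\qquad
\frac{\tilde y^\top PZ\tilde y}d=\frac{(1+a)\rho g_1}{1+\delta},\qquad
\frac{\tilde y^\top PZP\tilde y}d=(1+a)\rho g_1-\frac{\omega[(1+a)\rho g_1]^2}{1+\delta}.\tag{4}$$

Second, the signed measure $\varphi\mapsto d^{-1}\operatorname{tr}B\varphi(M_\omega)$ is dominated by $\|B\|_{\rm op}$ times the spectral measure. Suppose $\|B\|_{\rm op}$ is bounded with high probability and has bounded moments, and the Stieltjes transform converges. Then the limit has a bounded density against $\mu$, and the integrals of bounded, $\mu$-almost everywhere continuous functions converge in mean.

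Third, imaginary parts in the second equation of (3) give $\rho\int|(1+a)\omega/(1+\delta)|^2d\nu\le|g_1|^{-2}$. The first equation gives the analogous bound for $g_0$. By Cauchy–Schwarz,
$$|zg_1|\le1+\rho^{-1/2},\qquad |zg_0|\le1+(1-\rho)^{-1/2}.\tag{5}$$
Hence $\mu$ is absolutely continuous away from $0$.

### A.3 Solving the equations

**Lemma 2 (Root counts).** *(a) For real $x$, the equation $\Psi=x$ has at most one root in $\mathbb C^+$, counting multiplicity. If it has one, or if $x=0$, it has exactly one root in $(0,1)$. (b) For $z\in\mathbb C^+$, the equation $\Psi=z$ has at most two distinct roots in $\mathbb C^+$.*

*Proof.* Write $\Psi(u)=\int\sigma(dt)/(u-t)$. Here $\sigma$ is the image of $\nu|_{a>0}$ under $a\mapsto-1/a$, minus masses $\rho$ at $0$ and $1-\rho$ at $1$. Thus $t\,\sigma(dt)$ is a nonzero negative measure.

(a) Suppose $u_1,\dots,u_4$ are roots, listed with multiplicity. The divided differences of $\Psi$ on the first three and on all four vanish. A linear combination of these two identities is
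$$\int\frac{t\,\sigma(dt)}{\prod_{j=1}^4(t-u_j)}=0.$$
This is impossible if the denominator is positive on the support of $\sigma$. That rules out two conjugate pairs, and also one conjugate pair together with two roots in $(0,1)$. A root in $(0,1)$ exists because $\Psi$ runs from $-\infty$ to $\infty$ there. For $x=0$ it is unique, since $u\Psi(u)$ is strictly increasing.

(b) For three distinct roots we would have
$$\frac{2\mathrm i\operatorname{Im}z}{u_j-\bar u_k}=-\int\frac{\sigma(dt)}{(u_j-t)(\bar u_k-t)}.$$
The matrix on the left is a positive definite Cauchy matrix. The one on the right has at most two positive eigenvalues, because the negative part of $\sigma$ has two atoms. ∎

Now take $\omega=a/(1+a)$. Let $u(z),u'(z)$ be the roots of
$$u^2-(1+g)u+\rho g_1=0.\tag{6}$$
Then $uu'=\rho g_1$ and $(1-u)(1-u')=-(1-\rho)g_0$. Moreover
$$\Lambda:=(1+a)(1+\delta)=(1+au)(1+au').$$
Add $1-u'$ times the first equation of (3) to $u'$ times the second:
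$$z=\int\frac{a(1+au')}{\Lambda}\,d\nu-\frac{1-u'}{g_0}-\frac{u'}{g_1}=\Psi(u).$$
By symmetry, $z=\Psi(u')$ as well.

A real root of (6) must equal $\rho\operatorname{Im}g_1/\operatorname{Im}g\in(0,1)$, where $\Psi$ is real. So neither root is real for $z\in\mathbb C^+$. As $z\to\mathrm i\infty$, the roots are $-\rho/z$ and $1-(1-\rho)/z$ up to $O(z^{-2})$. By continuity both always lie in $\mathbb C^+$. They are distinct outside a discrete set of $z$.

**Lemma 3.** *The measure $\mu$ is as described in Theorem 1, and $\rho\,d\mu_1=f\,d\mu$. For $\mu$-almost every $x$, the root $f(x)$ is unique in $(0,1)$, the function $f$ is continuous at $x$, and one root of (6) at $x+\mathrm i\eta$ tends to $f(x)$ as $\eta\downarrow0$.*

*Proof.* Consider $x>0$ at which $g_0,g_1$ have boundary values, and suppose $\operatorname{Im}g(x)>0$. The limiting roots lie in the closed upper half-plane and sum to $1+g$. One therefore lies in $\mathbb C^+$ and equals $\gamma(x)$. The other is real, by Lemma 2(a) and Hurwitz's theorem. Thus $\operatorname{Im}g=\operatorname{Im}\gamma$, and the real root equals
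$$\rho\operatorname{Im}g_1/\operatorname{Im}g=\rho\,d\mu_1/d\mu\in[0,1].$$
It is neither $0$ nor $1$, since these are poles of $\Psi$ and $\Psi(u(z))=z$. By Lemma 2(a) it is the unique root $f(x)$.

Conversely, suppose $\gamma(x)\in\mathbb C^+$. By the open mapping theorem it is a limit of roots of $\Psi=x+\mathrm i\eta$. By Lemma 2(b) these are roots of (6). Hence $\operatorname{Im}g(x)\ge\operatorname{Im}\gamma(x)>0$. This identifies the density.

If $\mu$ has an atom at $0$, then $g(\mathrm i\eta)\to\infty$ and $\rho g_1/g\to\rho\mu_1(\{0\})/\mu(\{0\})$. One root of (6) tends to this ratio, which therefore equals $f(0)$. Finally, $f$ is continuous wherever the root is unique, because a limit of roots is a root. ∎

### A.4 The posterior filter is $f(M)$

Work in an eigenbasis of $M$, with eigenvalues $\ell_i$. Sign symmetries of the posterior make $F$ diagonal, with entries $F_i\in[0,1]$. Rotate $P$ in the $(i,j)$ plane and differentiate the Haar integral of $P_{ij}\exp(\frac d2\operatorname{tr}PM)$. This gives
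$$F_i-F_j=d(\ell_i-\ell_j)\,\mathbb E[P_{ij}^2\mid\text{data}].\tag{7}$$
So $F_i$ is nondecreasing in $\ell_i$. Since $\sum_{ij}P_{ij}^2=r$, we also get $\sum_{|\ell_i-\ell_j|\le\eta}|F_i-F_j|\le\eta d^2$.

With high probability $\|M\|_{\rm op}\le C$. Cover $[0,C]$ by fixed bins of length $\eta$ whose endpoints are not atoms of $\mu$. Let $\bar F$ replace each $F_i$ by its bin average. A bin with $n$ eigenvalues contributes $(2n)^{-1}\sum_{i,j}(F_i-F_j)^2$ to $\|F-\bar F\|_F^2$.

Bins with $n\ge\sqrt\eta\,d$ contribute at most $\sqrt\eta\,d$ in total, by the bound above. The other bins also contribute at most $\sqrt\eta\,d$, because the oscillations of a monotone sequence in $[0,1]$ sum to at most one.

For each bin $I$, Lemmas 1 and 3 give
$$d^{-1}\operatorname{tr}F1_I(M)=\mathbb E[d^{-1}\operatorname{tr}P1_I(M)\mid\text{data}]\to\int_If\,d\mu\quad\text{in }L^1.$$
By Cauchy–Schwarz within bins,
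$$\limsup d^{-1}\mathbb E\|F\|_F^2\le\int f^2d\mu+2\sqrt\eta .$$
Both $d^{-1}\mathbb E\operatorname{tr}Ff(M)$ and $d^{-1}\mathbb E\operatorname{tr}f(M)^2$ tend to $\int f^2d\mu$. Letting $\eta\to0$ proves $\mathbb E\|F-f(M)\|_F^2=o(d)$. Since $\|F-f(M)\|_{\rm op}\le1$ and $\|W_{\rm ridge}\|_{\rm op}$ has bounded moments, the assertion about the posterior mean follows.

### A.5 The risk

Let $\theta_i=a_i/(1+a_i)^2$. Define signed measures $\xi,\zeta$ by
$$\int\varphi\,d\xi=\lim\frac1{d^2}\sum_i\theta_i\,\tilde y_i^\top P\varphi(M)\tilde y_i,$$
$$\int\varphi\,d\zeta=\lim\frac1{d^2}\sum_i\theta_i\big[(1+a_i)\operatorname{tr}P\varphi(M)-\tilde y_i^\top P\varphi(M)P\tilde y_i\big].$$
By A.2 both exist and have bounded densities against $\mu$. By (4), their Stieltjes transforms are
$$S_\xi=\int\frac{a\,uu'}\Lambda\,d\nu,\qquad S_\zeta=\int\frac{(a\,uu')^2}\Lambda\,d\nu.$$
Since $S_\zeta=O(z^{-2})$, the total mass of $\zeta$ is zero. Using $u'=g+1-u$,
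$$uS_\xi+S_\zeta=(g+1-u)\,u\,(1-h(u)).\tag{8}$$
Choose $u$ to be the root that tends to $f(x)$. For $x>0$, take imaginary parts of boundary values. At an atom at $0$, multiply by $-\mathrm i\eta$ and let $\eta\downarrow0$. Together these give
$$f\,d\xi+d\zeta=f\,(1-h(f))\,d\mu.$$
As $\int f\,d\mu=\rho$, we obtain $\int f\,d\xi=\rho-\int fh(f)\,d\mu$.

The Bayes risk is $1-\mathbb E\langle PW_{\rm ridge},FW_{\rm ridge}\rangle/(rs)$. By A.1 and A.4 it tends to $1-\rho^{-1}\int f\,d\xi$, which is (2). ∎

## B Proof of Proposition 1

Use the design law for $\alpha=\beta$, which has compact support in $(0,\infty)$, and the weight $\omega=1$. The fine-tune is $\Pi_rW_{\rm ols}$, where $\Pi_r$ projects on the top $r$ eigenvectors of $M_1$ and $W_{\rm ols}e_i=\sqrt{s/(a_id)}\,\tilde y_i$.

Equations (3) imply $zg=-\int(1+\delta)^{-1}d\nu$, and here $\operatorname{Im}\delta\ge\operatorname{Im}g$. Hence $\eta(\operatorname{Im}g(\mathrm i\eta))^2\le1$. With (5), this shows that the spectral limit of $M_1$ has no atoms. Choose $x_\rho$ with mass $\rho$ above it. Then $\Pi_r$ and $1_{[x_\rho,\infty)}(M_1)$ differ by rank $o(d)$. Expanding the squared error and using $\mathbb E[W\mid P,\text{data}]=PW_{\rm ridge}$ and (4),
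$$R_{\rm ft}(\beta)=1-\frac{\chi([x_\rho,\infty))}\rho,\qquad\text{where}\quad\int\frac{\chi(dx)}{x-z}=\int\frac{2\rho g_1-\delta/a}{1+\delta}\,d\nu.\tag{9}$$
Averaging over the design is justified because $d^{-1}\sum_ia_i^{-1}$ has bounded second moment.

The excess risk over Bayes is $\mathbb E\|\Pi_rW_{\rm ols}-FW_{\rm ridge}\|_F^2/(rs)$, and we may replace $F$ by $f(M)$. Now $f\ge f(0)>0$ and $W_{\rm ridge}W_{\rm ridge}^\top\succeq cM_1$. So the squared distance from $f(M)W_{\rm ridge}$ to any rank-$r$ matrix is at least a constant times the sum of the $d-r$ smallest eigenvalues of $M_1$. That sum has order $d$, because there is no atom at zero. ∎

## C Proof of Theorem 2

### C.1 Reduction to words

A layer multiplies all tokens by $I+T$, where $T$ is linear in the current Gram matrix. The new Gram matrix is $(I+T)\hat G(I+T)^\top$. The initial one is affine in $G$, whatever the registers contain. Hence $\hat W$ is a polynomial in $G$ of degree at most $1+3+\dots+3^{L-1}=D_L$.

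Averaging over the symmetry group $O(d)\times O(d)$ does not raise the degree or the risk. By the first fundamental theorem of invariant theory, orthogonally invariant tensors are spanned by pairings of indices (see Procesi, 1976). The averaged estimator is therefore a combination of the $G_w$, $w\in\mathcal W_{D_L}$, whose coefficients are polynomials in traces. For every dataset it lies in the span of these matrices. Once $\mathsf S\succ0$ is known, the squared distance from $W$ to that span, divided by $rs$, converges in probability to $R_L$. Fatou's lemma gives the lower bound.

Conversely, suppose that after $l$ layers each token stores $G_w$ applied to its original block, for every word of length at most $D_l$. The Gram matrix then contains every nonempty word of length at most $2D_l+1$ as a block. One head can apply such a block to a stored vector and write the result into a fresh channel. This produces all lengths up to $3D_l+1=D_{l+1}$. The readout takes the combination with coefficients $\mathsf S^{-1}\mathsf b$.

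To see that $R_L\downarrow R_\infty$, approximate $f$ by a polynomial in $L^2(\mu)$. Then approximate $(t+1/s)^{-1}$ uniformly on an interval containing the spectrum of $G_{22}$. This approximates $f(M)W_{\rm ridge}$ by a fixed combination of words.

Here and below we work on the event that $\|G\|_{\rm op}$ is bounded and the nonzero singular values of $W$ lie within $2\sqrt{s\rho}$ of $\sqrt s$. Its complement has exponentially small probability and contributes nothing for polynomials of fixed degree. It remains to prove $\mathsf S\succ0$.

### C.2 Paths that never reuse a demonstration

Put $\Delta_t=(v_tv_t^\top-I)/d$ and
$$H_w=\sum_{t_1,\dots,t_k\text{ distinct}}(\Delta_{t_1})_{i_0i_1}\cdots(\Delta_{t_k})_{i_{k-1}i_k}.$$
Color the demonstrations independently and uniformly with $k$ colors. A sum over distinct indices equals $k^k$ times the average, over colorings, of the sum in which $t_l$ has color $l$. In particular, $H_w$ has bounded operator norm.

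**Lemma 4.** *$H_w$ equals $G_w$ plus a fixed combination of shorter words with the same end letters, up to an error whose operator norm tends to zero in $L^2$.*

*Proof.* Expanding the terms $-I/d$ produces shorter sums. So it suffices to treat the version $H^\circ_w$ built from $v_tv_t^\top/d$. We use induction on $k$.

The difference $G_{i_0i_1}H^\circ_{(i_1,\dots,i_k)}-H^\circ_w$ is a sum over $l\ge2$ of terms in which $t_1=t_l=t$ and the other indices are distinct. Represent each such term using $k-1$ colors. Between the two occurrences of $t$ lies a scalar $v_t^\top Bv_t/d$, where $B$ is built from blocks of Gram matrices of other colors.

Given $W$ and the coloring, $B$ is independent of $v_t$. Concentration of quadratic forms and convergence of normalized traces show that this scalar tends to a constant, uniformly in $t$ and in every $L^p$. Replacing it by that constant costs $o(1)$ in operator norm. What remains is a multiple of $H^\circ_{(i_0,i_l,\dots,i_k)}$. ∎

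Condition on $W$. Let $\Gamma=\operatorname{Cov}(v_t)$, $\Xi_t=(v_tv_t^\top-\Gamma)/d$ and $\tau=d^{-1}\operatorname{tr}$. For bounded matrices $B_l$, put $T(B)=\sum_{\rm distinct}B_0\Xi_{t_1}B_1\cdots\Xi_{t_j}B_j$. Sums with different $j$ are orthogonal. For equal $j\ge1$,
$$\frac1d\mathbb E\langle T(B),T(B')\rangle=\alpha^j\,\tau(B_0^\top B_0'\Gamma)\prod_{l=1}^{j-1}\tau(B_l^\top\Gamma B_l'\Gamma)\;\tau(B_j^\top\Gamma B_j')+o(1).\tag{10}$$
Indeed, the two index sets must coincide, and $\mathbb E\,\Xi_{ab}\Xi_{ce}=(\Gamma_{ac}\Gamma_{be}+\Gamma_{ae}\Gamma_{bc})/d^2$. The unique planar pairing yields $j+1$ traces and the displayed term. Every other pairing yields at most $j$ traces.

Let $P_\perp$ project on $\ker W^\top\oplus\ker W$. The vectors $P_\perp v_t$ are standard Gaussian on that space and independent of $(I-P_\perp)v_t$. Given these vectors, the conditional mean of $\Delta_t$ is block diagonal with respect to $P_\perp$.

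Since $H_w$ is multilinear in the $\Delta_t$, the $P_\perp$ block of its conditional mean is exactly the path sum formed from the $P_\perp v_t$. Apply Jensen's inequality, and then (10) with $\Gamma=P_\perp$:
$$\lim\frac1d\,\mathbb E\Big\|\sum_wx_wH_w\Big\|_F^2\ge\sum_wx_w^2\,\alpha^{|w|}(1-\rho)^{|w|+1}.\tag{11}$$
With Lemma 4, this proves $\mathsf S\succ0$. ∎

## D Proof of Theorem 3

We first let $d\to\infty$. All remaining limits refer to $\rho\to0$. Set
$$c=\begin{pmatrix}s&\sqrt s\\ \sqrt s&0\end{pmatrix},\qquad c_w=\prod_lc_{i_{l-1}i_l}.$$
The matrix $\alpha(c_{ij}^2)$ has top eigenvalue $\lambda$. Its other eigenvalue has strictly smaller modulus.

### D.1 Below the critical depth

The blocks of $\Gamma-I$ are $WW^\top$, $W$, $W^\top$ and $0$. Hence, for a word of length $k$ from 1 to 2,
$$0\le\lim d^{-1}\mathbb E\langle H_w,W\rangle\le\rho\sqrt s\,\alpha^kc_w\,e^{Ck\sqrt\rho}.$$
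Lemma 4, inequality (11) and Cauchy–Schwarz give
$$1-R_L\le\rho\sum_{w\in\mathcal W_{D_L}}\alpha^{|w|}c_w^2\,e^{C|w|\sqrt\rho}\le\rho\sum_{k\le D_L}\lambda^ke^{Ck\sqrt\rho}.$$
If $\rho\lambda^{D_L}\to0$, then $D_L=O(\log(1/\rho))$ and the right side tends to zero.

### D.2 The Bayes filter at small rank

Let $\Psi_0$ be (1) with $\rho=0$, and put $x_0=\Psi_0(0)$. This function is strictly convex on $[0,1)$. It satisfies $\Psi_0(q)=x_0$ and $\Psi_0'(0)=-b$, where $b=\int a^2d\nu-1>0$.

For $\mu$-almost every $x$, uniqueness of the root means that $\Psi<x$ on $(0,f(x))$ and $\Psi>x$ on $(f(x),1)$. There are two cases.

*If $f(x)\le\sqrt\rho$,* then $x\le\min\Psi_0+o(1)$.

*If $f(x)>\sqrt\rho$,* then $x>\Psi(\sqrt\rho)=x_0-o(1)$, which forces $f(x)\ge q-o(1)$. By (5), $\gamma=\rho g_1/f=O(\sqrt\rho)$. The equation $\operatorname{Im}\Psi(\gamma)=0$ gives $\rho/|\gamma|^2=b+o(1)$. Consequently
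$$x-x_0=-b\gamma-\rho/\gamma+O(\rho)=O(\sqrt\rho),\qquad f(x)=q+o(1).$$

In the second case, put $x=x_0+t\sqrt\rho$. Solving the quadratic gives
$$\operatorname{Im}\gamma/\sqrt\rho=\sqrt{(4b-t^2)_+}\big/(2b)+o(1).$$
By Rouché's theorem, such a root exists for each $t^2<4b$ once $\rho$ is small. Integrating this semicircle shows that the second case has $\mu$-mass $(1+o(1))\rho$. Formula (2) and $\int f\,d\mu=\rho$ now give $R_\infty\to1-q+qh(q)$.

Write $\|X\|_*^2=\limsup_d\mathbb E\|X\|_F^2/r$. Matrix errors below are measured in this seminorm. Let $\Pi$ be the spectral projection of $M$ above the midpoint of $\min\Psi_0$ and $x_0$. We have shown
$$F=q\Pi+o(1),\qquad\mathbb E\operatorname{tr}\Pi/r\to1,\qquad\mathbb E\operatorname{tr}(P\Pi)/r\to q.\tag{12}$$
The gap between the two cases does not shrink with $\rho$. So for each $\epsilon>0$ there is a combination of words $p$, independent of $\rho$, within $\epsilon$ of $\Pi$ in operator norm, apart from a bounded term of rank $o(d)$. Likewise, a fixed combination $p'$ is within $\epsilon$ of $W_{\rm ridge}$.

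### D.3 One long path sum

Suppose $\rho\lambda^{D_L}\to\infty$. Choose $k=O(\log(1/\rho))$ with $\rho\lambda^k\to\infty$ and $D_L-k\to\infty$. Define
$$N=\lambda^{-k}\sum_{|w|=k,\ i_0=i_k=1}c_wH_w.$$
Expand $\Delta_t=\Xi_t+(\Gamma-I)/d$. Each mean factor contributes the matrix
$$B=\alpha\begin{pmatrix}sWW^\top&\sqrt s\,W\\ \sqrt s\,W^\top&0\end{pmatrix},$$
which has rank at most $2r$ and norm $\lambda(1+O(\sqrt\rho))$.

Consider a term with $j$ noise factors and $n$ maximal runs of mean factors. By (10), its squared Frobenius norm divided by $d$ is given by a product of $4\times4$ transfer matrices, indexed by pairs of letters.

- A noise factor contributes $\alpha\,c\otimes c$.
- The junction of two adjacent noise factors contributes $J_0+O(\rho)$, where $J_0$ projects on the pairs of equal letters.
- A run of $l$ mean factors contributes a matrix of norm at most $C\rho\|B\|_{\rm op}^{2l}$.

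Since $\|J_0(\alpha c\otimes c)J_0\|_{\rm op}=\lambda$, a run of $l$ noise factors contributes at most $C(\lambda+C\rho)^l$. Also $k\sqrt\rho\to0$. The corresponding term of $N$ therefore has $\|\cdot\|_*$ at most
$$C^{n+1}\rho^{(n-1)/2}\lambda^{-j/2}.$$

For $n=0$ this is $C(\rho\lambda^k)^{-1/2}\to0$. There are at most $(k+1)^{2n}$ terms with $n$ runs, so those with $n\ge2$ sum to $o(1)$. For $n=1$ there are $j+1$ terms for each $j$, and $\sum_j(j+1)\lambda^{-j/2}<\infty$.

Let $N'$ keep the terms with $n=1$ and $j\le J$, where $J=J(\epsilon)$ is large. Then
$$\|N-N'\|_*\le\epsilon+o(1),\qquad\|N'\|_*\le C,\qquad\|N'\|_{\rm op}\le C(\epsilon).\tag{13}$$
The last bound follows by coloring. Only the term with $j=0$ has nonzero mean given $W$. Diagonalizing $B$ mode by mode shows that $\mathbb E\operatorname{tr}(NP)/r\to c_0>0$, where $c_0$ is the squared first coordinate of the top unit eigenvector of $(c_{ij}^2)$.

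### D.4 Turning the path sum into the Bayes rule

**Lemma 5.** *For $X=p$ or $X=pN'p$, there is a deterministic scalar $b_X$ with $PXP=b_XP+o(1)$.*

*Proof.* By coloring, $X$ is an average of sums of products with a bounded number of factors. The factors are blocks of Gram matrices, of $\Gamma$, and of powers of $B/\lambda$. Replacing every nonzero singular value of $W$ by $\sqrt s$ changes $X$ by $O(k\sqrt\rho)$ in operator norm.

After this replacement, the conditional law of the data is invariant under simultaneous $O(r)$ rotations of the two singular subspaces. So the conditional mean of $U^\top XU$ is a deterministic scalar matrix. By the Gaussian Poincaré inequality, each of its $r^2$ entries has variance at most $C(\epsilon)/d$. The squared fluctuation in $\|\cdot\|_*$ is therefore at most $C(\epsilon)\rho$. ∎

Apply the lemma to $p$ with arbitrarily small tolerance. With (12), it gives $P\Pi P=qP+o(1)$. Expanding the squared norm and using (12) again yields
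$$\Pi P\Pi=q\Pi+o(1).$$
Now let $b'=b_{pN'p}$. By (13) and Lemma 5, up to errors $O(\epsilon)+o(1)$,
$$q^2\,\Pi N'\Pi=\Pi\,(P\Pi N'\Pi P)\,\Pi=b'\,\Pi P\Pi=b'q\,\Pi.$$
Because $N$ is a function of the data, $\mathbb E\operatorname{tr}NP=\mathbb E\operatorname{tr}NF$. Taking traces above and using (12) shows $b'=c_0+O(\epsilon)+o(1)$. Hence
$$\frac{q^2}{c_0}\,pNp\,p'=q\,\Pi W_{\rm ridge}+O(\epsilon)+o(1)=FW_{\rm ridge}+O(\epsilon)+o(1).$$
By Lemma 4, the left side is asymptotically a combination of words of length at most $k+C(\epsilon)\le D_L$. By C.1, a register-free transformer of depth $L$ computes it. Thus $R_L-R_\infty\le C\epsilon^2+o(1)$, and $\epsilon$ was arbitrary. ∎
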